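\documentclass[11pt]{article}

\usepackage{amsmath,geometry}
\usepackage{amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{cite,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf On an isoperimetric problem with a competing non-local term:
  Absence of a critical mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The sum of the perimeter and a repulsive Riesz energy is expected to have minimizers of every mass up to a critical value, and of no larger mass. Muratov and Zaleski ({\it Ann. Global Anal. Geom.} {\bf 47} (2015), 63--80) raised the possibility that the masses admitting a minimizer might not form a bounded interval. We show that in every sufficiently high dimension there are Riesz exponents for which these masses do not form an interval at all. As the mass grows, minimizers disappear and then reappear, and the number of alternations can be made arbitrarily large. The proof combines a dimension-free bound excluding thin necks with a Gaussian limit of the energy.
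\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n\ge2$ and $\alpha\in(0,n)$. We study the problem of minimizing
\begin{equation}\label{E}
E(F)=P(F)+V(F),\qquad V(F):=\int_F\int_F\frac{dx\,dy}{|x-y|^\alpha},
\end{equation}
over measurable sets $F\subset\RR^n$ of prescribed mass $|F|=m$, where $P$ is the De Giorgi perimeter. Our subject is the set
\[
\MM:=\{m>0:\ E\text{ has a minimizer with mass }m\}.
\]

For $n=3$ and $\alpha=1$ this is Gamow's liquid drop model. Choksi and Peletier \cite{cp} conjectured that balls are the minimizers up to the mass $m_{c1}$ at which a ball ties with two distant balls of half the mass, and that there are no minimizers beyond $m_{c1}$. The same question has been posed for all $n$ and $\alpha$; see \cite{frank}. Muratov and Zaleski \cite[Sec.~1]{mz} distinguished the ways in which this picture could fail. Let $m_0$ be the threshold up to which minimizers are balls, let $m_1$ be the threshold up to which they exist, and let $m_2=\sup\MM$. A gap between $m_0$ and $m_1$ would mean that the expected shape is wrong. A gap between $m_1$ and $m_2$ would mean that no critical mass separates existence from nonexistence.

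It is known that $m_0>0$ \cite{km1,km2,julin,bc,f2m3}, that $(0,m_{c1}]\subset\MM$ \cite{fn}, and that $m_2<\infty$ if $\alpha\le2$ \cite{km2,lo,fkn,fn}; see \cite{mpr} for a discussion of larger exponents. The equalities $m_0=m_1=m_2$ were first obtained for small $\alpha$ \cite{km1,bc}, and in \cite{mz} they were proved for $n=2$ and $\alpha\le0.034$. Chodosh and Gianocca \cite{cg} recently settled the case $n=3$, $\alpha=1$. Subsequent preprints reach the same conclusion for $n=3$ and all $\alpha$ \cite{dl}, for $n=2$, $\alpha=1$ \cite{two}, and for $n=4$, $\alpha=2$ \cite{four}. Non-radial minimizers have been found for screened kernels \cite{bmp}. For Riesz kernels, however, $\MM$ is an interval in all the cases just listed.

We show that the gap between $m_1$ and $m_2$ does occur. Denote by $m_*=m_*(n,\alpha)$ the mass of the ball that has the least energy per unit volume among all balls (compare \cite[Sec.~3]{mz}).

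\begin{thm}\label{t:main}
For every integer $N\ge1$ there is $b_N\in(0,1)$ with the following property. For each $b\in(0,b_N)$ there are $\eps>0$ and $n_0$ such that, if $n\ge n_0$ and $\alpha=(1-b)n$, then
\begin{enumerate}[(i)]
\item there is no minimizer with mass $m$ whenever $|m/m_*-k|\le\eps$ for some $k\in\{2,3,\dots,2N\}$;
\item for each $k\in\{1,\dots,N\}$ there is a minimizer with some mass $m\in(km_*,2km_*)$.
\end{enumerate}
In particular, $\MM$ has more than $\log_2N$ connected components, and $m_1<2m_*<m_2$ if $N\ge2$.
\end{thm}

The last statement follows by taking $k=1,2,4,\dots$. The minimizers in (ii) with $k\ge2$ are not balls, since $m_{c1}<2m_*$. Our argument gives no numerical value of $n_0$, and it does not decide whether $m_2$ is finite.

The mechanism is the following. When $m$ is a multiple of $m_*$, it is best to form separate droplets of mass about $m_*$. When $m$ is a little smaller, the droplets are undersized. If $n$ is large and $b$ is small, two undersized droplets lower their energy by joining through a neck, and a connected minimizer results. (Two-lobed critical points of small mass were constructed in $\RR^3$ in \cite{dfm}.)

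To prove this we show that, as $n\to\infty$, the perimeter turns into the deficit in the Gaussian logarithmic Sobolev inequality, while $V$ turns into the quadratic form of Nelson's hypercontractive inequality. The passage from the Riesz kernel on large spheres to the Mehler kernel is familiar from Beckner's work \cite{beckner}. In the limit problem, states of nearly optimal energy per unit mass are close to sums of distant Gaussians of unit mass. This alone cannot give (i), because the limit does not see a very thin neck between two droplets. The main geometric step is therefore to prove that minimizers have no thin necks, with constants independent of $n$.

In Sec.~\ref{sec:prelim} we normalize the problem and collect basic facts. In Sec.~\ref{sec:heat} we compare the heat flow of a minimizer with that of a ball. In Sec.~\ref{sec:neck} we exclude thin necks, and in Sec.~\ref{sec:shape} we deduce that minimizers are described by the limit problem. That problem is analyzed in Sec.~\ref{sec:limit}, and Theorem~\ref{t:main} is proved in Sec.~\ref{sec:proof}.

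Throughout, $\alpha=(1-b)n$ with $0<b<b_0$, where $b_0$ is a small absolute constant, and $M\ge2$ is a bound on the masses considered. Positive constants $c,C$ may depend on $b$ and $M$, but not on $n$ or on the minimizer. The letter $A$ denotes absolute constants. The dimension is large depending on $b$ and $M$, and $o(1)$ refers to $n\to\infty$.

\section{Preliminaries}\label{sec:prelim}

We rescale lengths so that the ball of mass $m_*$ is the unit ball $B_1$, and we divide both Lebesgue measure and surface measure by the volume of $B_1$. Up to a constant factor, the energy is then $E(F)=P(F)+V(F,F)$, where
\[
V(F,F'):=\int_F\int_{F'}K(x-y)\,dx\,dy
\]
and $K$ is a multiple of $|x|^{-\alpha}$. We keep writing $V(F)=V(F,F)$. Since $R=1$ minimizes $E(B_R)/|B_R|$, we have
\[
m_*=|B_1|=1,\qquad P(B_1)=n,\qquad V(B_1)=1/b .
\]
We write $d\omega$ for the uniform probability measure on $\Sp=\partial B_1$, and $dR^n=nR^{n-1}dR$. The infimum $e(m)$ of the energy at mass $m$ satisfies
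\begin{equation}\label{ebounds}
(n-\log m)m\le nm^{1-1/n}\le e(m)\le nm^{1-1/n}+m^{1+b}/b .
\end{equation}
Here the lower bound is the isoperimetric inequality, and the upper bound is the energy of a ball.

\begin{prop}[\cite{km2,bc,np}]\label{p:known}\
\begin{enumerate}[(i)]
\item The function $e$ is continuous and subadditive. For every $m>0$ there are finitely many sets $\Omega_i$, each a minimizer with its own mass, such that $\sum|\Omega_i|=m$ and $\sum E(\Omega_i)=e(m)$.
\item A minimizer $\Omega$ is, up to a null set, bounded, open and connected, and it is a quasi-minimizer of the perimeter. Its reduced boundary $\partial^*\Omega$ is a $C^2$ hypersurface, dense in $\partial\Omega$, on which $H+2K*1_\Omega=\mu$. Here $H$ is the sum of the principal curvatures and $\mu$ is a constant.
\end{enumerate}
\end{prop}

\noindent We call the sets in (i) the \emph{droplets} at mass $m$. We also recall that a boundary point of a quasi-minimizer which is touched by a ball belongs to the reduced boundary, because its tangent cone lies in a half-space.

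Next we introduce the limit functionals. Let $\gamma$ be the standard Gaussian probability measure, $\LL=-\Delta+x\cdot\nabla$ and $T_t=e^{-t\LL}$. Put
\[
\theta:=\frac{1+b}2,\qquad q=e^{-\tau}:=\frac{1-b}{1+b},
\]
and, for $\rho\ge0$,
\[
J(\rho):=\int\Big(\frac{|\nabla\rho|^2}{2\rho}-\rho\log\rho\Big)d\gamma,\qquad
Q(\rho):=\int\rho^\theta\,T_\tau\rho^\theta\,d\gamma .
\]
Functions on $\Sp$ are identified with their $0$-homogeneous extensions. For such a function we set $\Omega_\rho:=\{R\omega:R^n<\rho(\omega)\}$, so that $|\Omega_\rho|=\int\rho\,d\omega$. Let $\mathcal A_\Lambda$ be the class of functions on $\Sp$ with $\Lambda^{-1}\le\rho\le\Lambda$ and $|\nabla\rho|\le\Lambda\sqrt n$.

Finally, let $k_n:=\iint K(\omega-\omega')\,d\omega\,d\omega'$, and let $\Pi_n$ be the probability measure $k_n^{-1}K(\omega-\omega')\,d\omega\,d\omega'$. Under $\Pi_n$ the variable $|\omega-\omega'|^2/4$ has the Beta distribution with parameters $\frac{bn-1}2$ and $\frac{n-1}2$. Hence
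\begin{equation}\label{beta}
\tfrac14|\omega-\omega'|^2\to\frac b{1+b},\qquad \omega\cdot\omega'\to q\qquad\text{in $\Pi_n$-probability.}
\end{equation}

\begin{lem}[Gaussian limit]\label{l:gauss}
We have $k_n\to\theta^2/b$ and
\begin{equation}\label{hls}
V(F,F')\le C(|F||F'|)^\theta .
\end{equation}
For fixed $\Lambda$, uniformly in $\rho$,
\begin{align}
bV(\Omega_\rho)&=\int\rho^\theta(\omega)\rho^\theta(\omega')\,d\Pi_n+o(1)=Q(\rho)+o(1)&&\text{if }0\le\rho\le\Lambda,\label{Vlim}\\
P(\Omega_\rho)&=n|\Omega_\rho|+J(\rho)+o(1)&&\text{if }\rho\in\mathcal A_\Lambda.\label{Plim}
\end{align}
\end{lem}

\begin{proof}
With $s=R^n$ and $s'=R'^n$ we have
\[
K(R\omega-R'\omega')=(ss')^{\theta-1}K(\omega-\omega')\Big(1+\frac{(R-R')^2}{RR'|\omega-\omega'|^2}\Big)^{-\alpha/2}.
\]
The last factor is at most $1$, and it tends to $1$ uniformly when $s$, $s'$ and $|\omega-\omega'|$ stay in a compact subset of $(0,\infty)$. By \eqref{beta},
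\[
V(\Omega_\rho)=\theta^{-2}k_n\Big(\int\rho^\theta(\omega)\rho^\theta(\omega')\,d\Pi_n+o(1)\Big).
\]
Taking $\rho=1$ gives the limit of $k_n$, and the first equality in \eqref{Vlim} follows. Dropping the last factor gives \eqref{hls} for concentric balls, and Riesz's rearrangement inequality gives it in general.

The quadratic forms $\int f(\omega)f(\omega')\,d\Pi_n$ and $\int fT_\tau f\,d\gamma$ on $L^2(\Sp)$ are diagonal in spherical harmonics. By the Funk--Hecke formula, the first has the eigenvalue $\prod_{i=0}^{k-1}\frac{\alpha/2+i}{n-1-\alpha/2+i}$ in degree $k$. This decreases in $k$ and tends to $q^k$. A spherical harmonic $Y_k$ is orthogonal in $L^2(\gamma)$ to all polynomials of lower degree, so the eigenvalue of the second form lies in $[0,q^k]$. It tends to $q^k$, because $Y_k$ is asymptotic in $L^2(\gamma)$ to the eigenfunction $(|x|/\sqrt n)^kY_k$ of $T_\tau$. Thus the two forms differ by $o(1)$ in operator norm, which completes \eqref{Vlim}.

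To get \eqref{Plim}, expand $P(\Omega_\rho)=n\int\rho^{1-1/n}(1+n^{-2}|\nabla\log\rho|^2)^{1/2}d\omega$ and use $\int|x|^{-2}d\gamma=1/(n-2)$.
\end{proof}

\emph{From here to the end of Sec.~\ref{sec:shape}, $\Omega$ is a minimizer with mass $m\in[1/M,M]$.}

\begin{lem}[Curvature bound]\label{l:curv}
There is a number $\bar\mu=n+C$ such that $H\le\bar\mu$ on $\partial^*\Omega$ and
\begin{align}
e(m)-e(m')&\le\bar\mu(m-m')&&\text{for }0\le m'\le m,\label{lip}\\
\int_{\partial^*\Omega}f&\le\int_\Omega(\bar\mu f+|\nabla f|)&&\text{for Lipschitz }f\ge0.\label{trace}
\end{align}
\end{lem}

\begin{proof}
Testing the Euler--Lagrange equation with dilations gives $n\mu m=(n-1)P(\Omega)+(1+b)nV(\Omega)$. So $H\le\mu\le n+C$ by \eqref{ebounds} and \eqref{hls}. For $m'\le m/2$, \eqref{lip} follows from \eqref{ebounds}. For $m'\ge m/2$, dilate a nearly optimal set of mass $m'$ to mass $m$. Its perimeter is at most $(n+C)m'$ and grows by a factor at most $m/m'$. Its Riesz energy is at most $C$ and grows by a factor at most $(m/m')^2$. This proves \eqref{lip}.

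It follows that $P(\Omega)\le P(F)+\bar\mu|\Omega\setminus F|$ for every $F\subset\Omega$. Taking $F=\Omega\cap\{f\le t\}$ and integrating in $t$ gives \eqref{trace}.
\end{proof}

We set
\[
R_0:=\frac{n-1}{\bar\mu}=1-O(1/n),\qquad R_k:=R_0+\frac kn,\qquad D(z):=R_0+\dist(z,\Omega).
\]
Every point outside $\overline\Omega$ lies on a minimizing normal segment issuing from $\partial^*\Omega$. Along such a segment, the bound $H\le\bar\mu$ gives the usual Heintze--Karcher estimates: the Jacobian of the normal map is at most $(D/R_0)^{n-1}$, and
\begin{equation}\label{lap}
\Delta D\le\frac{n-1}D\qquad\text{in distributions on }\RR^n\setminus\overline\Omega .
\end{equation}
The Jacobian bound, together with $P(\Omega)\le Cn$ and \eqref{trace}, yields
\begin{align}
\int\varphi(D)\,dz&\le C\varphi(R_0)+C\int_{R_0}^\infty\varphi(R)\,dR^n&&\text{if }\varphi\ge0,\label{steiner}\\
\int_{\{D<R_2\}}f&\le C\int_\Omega f&&\text{if }|\nabla f|\le Cnf\text{ on }\{D<R_2\}.\label{collar}
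\end{align}

\section{A lower bound for the heat flow}\label{sec:heat}

Let $G_t:=e^{t\Delta/n}$ and $g_t:=G_t1_\Omega$. Let $p_t(R,R')$ be the average of the kernel of $G_t$ over $\partial B_R\times\partial B_{R'}$, and put $U_t(R):=p_t(R,1)$. The kernel is proportional to $e^{-n|y-y'|^2/4t}$. Under this weight, the cosine of the angle between $y$ and $y'$ has density proportional to $e^{su}(1-u^2)^{(n-3)/2}$, with $s=nRR'/2t$. Its variance is at most $1/(n-3)$ by uniform log-concavity, and its mean is $I_{n/2}(s)/I_{n/2-1}(s)$. By Amos's bounds \cite{amos},
\begin{equation}\label{amos}
0\le s\,\frac{I_{n/2}(s)}{I_{n/2-1}(s)}-\Big(\sqrt{\tfrac{n^2}4+s^2}-\tfrac n2\Big)\le1 .
\end{equation}
Therefore, with an error of size at most $1$,
\begin{equation}\label{dlogp}
R\,\partial_R\log p_t(R,R')=\frac n2\Big(\sqrt{1+\frac{R^2R'^2}{t^2}}-1-\frac{R^2}t\Big)+O(1).
\end{equation}
In particular, for bounded radii and $t\ge c$, changing a radius near or above $1$ by $O(1/n)$ changes $p_t$ by a bounded factor.

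\begin{lem}[Comparison with a ball]\label{l:comp}
Let $b^2/10\le t\le n$, and let $\varphi\ge0$ be bounded and nonincreasing on $[R_0,\infty)$. If $D(z)\le3/2$, then
\[
G_t[\varphi(D)](z)\ge c\int_{R_1}^2\varphi(R)\,p_t(D(z),R)\,dR^n .
\]
\end{lem}

\begin{proof}
Let $X$ be Brownian motion with generator $\Delta/n$ started at $z$. We apply It\^o's formula for distance functions \cite{kendall} to $D(X)$, and drive a Bessel process by the same martingale (using a fixed coordinate of $X$ while $X\in\overline\Omega$). By \eqref{lap}, this couples $X$ with a Brownian motion $Y$, $|Y_0|=D(z)+1/n$, in such a way that $D(X_s)\le|Y_s|$ until $Y$ hits $\overline B_{R_0}$. So it suffices to show that $Y$, conditioned on any value of $|Y_t|$ in $[R_1,2]$, avoids $\overline B_{R_0}$ with probability at least $c$.

Let $y,y'$ be the endpoints of the path, with $R=|y|\le R'=|y'|$; we reverse time if necessary. By \eqref{amos}, with conditional probability at least $1/2$,
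\[
t+y\cdot y'-R^2\ge\sqrt{t^2+R^4}-R^2-o(1)t\ge c_1t .
\]
Fix such endpoints. At time $ut$ the path equals $l_u+\beta_u$, where $l_u=(1-u)y+uy'$ and $\beta$ is a centered Brownian bridge. Put $s=tu(1-u)$. Then
\[
|l_u|^2+2s-R^2=u\big[R'^2-R^2+(1-u)(2t-|y-y'|^2)\big]\ge2c_1s,
\]
because the bracket is affine in $u$, nonnegative at $u=1$, and at least $2c_1t$ at $u=0$. If $\beta'$ is the projection of $\beta$ on a plane through $0,y,y'$, we get
\[
|l_u+\beta_u|^2\ge R_1^2+2c_1s+(|\beta_u|^2-2s)-4|\beta'_u| .
\]
Since $R_1^2-1/n>R_0^2$, it is enough that, for all $u$,
\[
|\beta_u|^2\ge(2-c_1)s-\frac1{2n}\qquad\text{and}\qquad4|\beta'_u|\le c_1s+\frac1{2n}.
\]

For the first event, write $\beta_u=(1-u)Z_r$ with $r=tu/(1-u)$ and $Z$ a Brownian motion. Only $1/4n\le r\le4n^3$ matters. On each of these $O(\log n)$ dyadic scales, Doob's inequality for the martingale $|Z_r|^2-2r$, whose variance is $8r^2/n$, bounds the probability of failure by $C/n$. So the first event has probability $1-o(1)$.

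For the second event, note that in the time variable $r=ntu$ the process $n\beta'$ is a planar Brownian bridge with generator $\Delta$ and duration $nt$. Its modulus stays below $c(1+\min\{r,nt-r\})$ with a probability bounded from below independently of the duration.
\end{proof}

\begin{lem}\label{l:heat}
We have $\operatorname{diam}\Omega\le C$. Moreover,
\begin{align}
g_t&\ge c\,U_t(D)\quad\text{on }\{D\le3/2\}&&\text{if }b^2/10\le t\le1,\label{gnear}\\
g_t&\ge c\,e^{-AnD^2/b}\quad\text{on }\RR^n&&\text{if }b/2\le t\le3b.\label{gfar}
\end{align}
\end{lem}

\begin{proof}
We use Lemma~\ref{l:comp} with $\varphi=1_{[R_0,R_2)}$. For $t=n$ and $z\in\Omega$ it gives $\int_{\{D<R_2\}}e^{-|z-y|^2/4}dy\ge c$. By \eqref{collar}, $\int_\Omega e^{-|z-y|}dy\ge c$. So $|\Omega\cap B_C(z)|\ge c$ for every $z\in\Omega$. As $\Omega$ is connected and $|\Omega|\le M$, its diameter is bounded.

We may now apply \eqref{collar} to the heat kernel itself, and \eqref{gnear} follows. If $x\in\overline\Omega$ is a point nearest to $z$, then $|z-y|^2\le2|z-x|^2+2|x-y|^2$ gives $g_t(z)\ge2^{-n/2}e^{-n|z-x|^2/2t}g_{t/2}(x)$. Since $U_{t/2}(R_0)\ge e^{-An/b}$ by Stirling's formula, \eqref{gfar} follows from \eqref{gnear}.
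\end{proof}

\section{Nonexistence of thin necks}\label{sec:neck}

By a \emph{cut} we mean a function $\phi$ on $\RR^n$ with Lipschitz constant at most $10\sqrt n/b$. The volumes of its neck and of its smaller side are
\[
\eta(\phi):=|\Omega\cap\{|\phi|<1\}|,\qquad m(\phi):=\min\big\{|\Omega\cap\{\phi\ge1\}|,\ |\Omega\cap\{\phi\le-1\}|\big\}.
\]
Our aim is to prove $\eta(\phi)\ge c\,m(\phi)$. We first show, by minimality, that the two sides of a thin neck repel each other weakly. We then show, by the curvature bound, that weak repulsion forces an even thinner neck.

Cutting along a surface, as in \cite{km2,fkn}, loses a factor $\sqrt n$ that we cannot always afford. The next proof therefore also uses a smooth splitting, modeled on the IMS localization formula for Schr\"odinger operators.

\begin{lem}[Cutting]\label{l:cut}
There is a constant $\underline m>0$ such that the following holds for every cut $\phi$, with $\eta=\eta(\phi)$.
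\begin{enumerate}[(i)]
\item If $m(\phi)\le\underline m$, then $\eta\ge c\,m(\phi)$.
\item If $\eta\le1/2$, there is a partition $\Omega=L\cup L'$ with $|L|,|L'|\ge m(\phi)$ and $V(L,L')\le C\eta\log(1/\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $m(\phi)=|\Omega\cap\{\phi\ge1\}|$. By the coarea formula, some level set $\Omega\cap\{\phi=u\}$ with $|u|<1$ has area at most $C\sqrt n\,\eta$. With $L=\Omega\cap\{\phi>u\}$ and $m'=|L|\in[m(\phi),m(\phi)+\eta]$ we get
\begin{equation}\label{flat}
e(m')+e(m-m')-e(m)+2V(L,L')\le C\sqrt n\,\eta .
\end{equation}
We claim that for $L=\Omega\cap\{\phi>0\}$ and some $m'\in[m(\phi)/2,\ m(\phi)+\eta+e^{-c_2\sqrt n}]$ we also have
\begin{equation}\label{smooth}
e(m')+e(m-m')-e(m)+cV(L,L')\le C\eta+e^{-c_2\sqrt n}.
\end{equation}

Assume this for the moment. Then (ii) follows from subadditivity, using \eqref{smooth} if $\eta\ge e^{-c_2\sqrt n}$ and \eqref{flat} otherwise. For (i) we may assume $\eta\le m(\phi)$. By \eqref{ebounds} and \eqref{lip},
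\[
e(m')+e(m-m')-e(m)\ge m'(\log(1/m')-C).
\]
If $e^{-c_2\sqrt n}\le m(\phi)\le\underline m$ and $\underline m$ is small, the left-hand side of \eqref{smooth} is thus at least $2m(\phi)$. If $m(\phi)<e^{-c_2\sqrt n}$, the left-hand side of \eqref{flat} is at least $c\sqrt n\,m(\phi)$. In both cases (i) follows. It remains to prove \eqref{smooth}.

\emph{Step 1: the two pieces.} Place the origin in $\Omega$, so that $\Omega\subset B_C$. For a small $\eps>0$ to be fixed below, let $\Psi$ be the odd function that solves $\Psi'=10\min\{1+\Psi^2,\eps\sqrt n\}$ until it reaches $\eps\sqrt n$, and is constant afterwards. It is constant on $[1/2,\infty)$. Put $F=\Psi(\phi)$ and
\[
\chi_1=\frac1{1+e^{-F}},\qquad\chi_2=1-\chi_1,\qquad\lambda_i=\chi_i^{1/n},\qquad\Phi_i(x)=\lambda_i(x)\,x .
\]
The vector $w_i=\nabla\log\lambda_i=\pm(1-\chi_i)\nabla F/n$ satisfies $|w_i|\le C\eps(1-\chi_i)$. Hence $\Phi_i$ is bi-Lipschitz on $B_C$ with constant $1+C\eps$. The Jacobians $j_i=\chi_i(1+x\cdot w_i)$ satisfy
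\[
j_1+j_2=1,\qquad(1-C\eps)\chi_i\le j_i\le\chi_i^{1-C\eps}.
\]
So the masses of $\Phi_1(\Omega)$ and $\Phi_2(\Omega)$ add up to $m$, and $m'=|\Phi_1(\Omega)|$ is in the required range.

\emph{Step 2: perimeter.} Let $\nu$ be the normal to $\partial^*\Omega$ and $w_i^T$ the tangential gradient of $\log\lambda_i$. The tangential Jacobian of $\Phi_i$ is
\[
\lambda_i^{n-1}\sqrt{(1+x\cdot w_i^T)^2+(x\cdot\nu)^2|w_i^T|^2}\le\lambda_i^{n-1}\big(1+x\cdot w_i^T+C|w_i^T|^2\big).
\]
Since $\chi_1\chi_2\le e^{-|F|}$ and $|\nabla F|\le C\sqrt n(1+F^2)$, we have
\[
\sum_i\lambda_i^{n-1}\le2^{1/n},\qquad
\Big|\sum_i\lambda_i^{n-1}w_i^T\Big|\le\frac{C\chi_1\chi_2|F||\nabla^TF|}{n^2}\le\frac Cn,\qquad
\sum_i\lambda_i^{n-1}|w_i^T|^2\le\frac Cn .
\]
The two tangential Jacobians thus add up to at most $1+C/n$, and to at most $1+e^{-c\sqrt n}$ where $|\phi|\ge1/2$. By \eqref{trace} with $f=(1-|\phi|)_+$, the area of $\partial^*\Omega\cap\{|\phi|<1/2\}$ is at most $Cn\eta$. Hence
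\[
P(\Phi_1(\Omega))+P(\Phi_2(\Omega))\le P(\Omega)+C\eta+e^{-c\sqrt n}.
\]

\emph{Step 3: repulsion.} For $x,y\in\Omega$ let $\kappa=x\cdot(x-y)/|x-y|^2$. If $0\le\kappa\le1$, then projecting on $x-y$ gives
\[
|\Phi_i(x)-\Phi_i(y)|\ge\big(\kappa\lambda_i(x)+(1-\kappa)\lambda_i(y)\big)|x-y|\ge\lambda_i(x)^\kappa\lambda_i(y)^{1-\kappa}|x-y|.
\]
For small $\eps$ we have $\lambda_i^{-\alpha}=\chi_i^{b-1}\le j_i^{b/2-1}$. So the pair $(x,y)$ contributes to $\sum_iV(\Phi_i(\Omega))$ at most $K(x-y)$ times
\[
\sum_ij_i(x)^{1-\kappa+b\kappa/2}\,j_i(y)^{\kappa+b(1-\kappa)/2}.
\]
This sum is at most $1$ by the arithmetic-geometric mean inequality, with equality only if $j_1(x)=j_1(y)\in\{0,1\}$. For $x\in L$ and $y\in L'$ we have $j_1(x)\ge1/3$ and $j_1(y)\le2/3$, so by compactness the sum is at most $1-c$.

It remains to treat $\kappa\notin[0,1]$. By symmetry let $\kappa>1$, that is, $y\cdot(x-y)>0$. As $K(x)\le k_n(2/|x|)^\alpha$, pairs with $|x-y|<r_0$ contribute at most $e^{-n}$ to $V(\Omega)$ if $r_0$ is a small constant. For the other pairs and $\delta>0$ we have $|x-(1+\delta)y|^2\le(1+C\delta^2)|x-y|^2$. By \eqref{hls}, they contribute at most
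\[
e^{C\delta^2n}(1+\delta)^{-n}\,V(\Omega,(1+\delta)\Omega)\le Ce^{C\delta^2n}(1+\delta)^{(\theta-1)n}\le e^{-cn}
\]
if $\delta$ is small. The maps $\Phi_i$ increase these contributions by a factor at most $e^{C\eps n}$, with $c$ and $C$ independent of $\eps$. Fixing $\eps$ small, we obtain
\[
V(\Phi_1(\Omega))+V(\Phi_2(\Omega))\le V(\Omega)-cV(L,L')+e^{-cn},
\]
and \eqref{smooth} follows.
\end{proof}

\begin{lem}[Improvement of a neck]\label{l:improve}
Let $\Omega=L\cup L'$ be a partition with $|L|,|L'|\ge\underline m$, and suppose that $\sigma:=V(L,L')$ is below a small constant. Then there is a cut $\tilde\phi$ with $m(\tilde\phi)\ge c$ and $\eta(\tilde\phi)\le C\sigma^{1+c}$.
\end{lem}

\begin{proof}
\emph{Step 1: a partition of the exterior.} The kernel $K$ is a multiple of the kernel of $\int_0^\infty t^{bn/2-1}G_t\,dt$. Hence
\[
\sigma=k_n\int\frac{\langle1_L,G_t1_{L'}\rangle}{p_t(1,1)}\,\pi(dt),
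\]
where $\pi$ is the probability measure proportional to $t^{bn/2-1}p_t(1,1)\,dt$. It is the law of $n|\omega-\omega'|^2/4$ under $\Pi_n$, divided by an independent Gamma variable with parameter $\alpha/2$. By \eqref{beta}, it concentrates at $2b/(1-b^2)$. So there is $t_*\in[2b,3b]$ with
\[
\langle1_L,G_{t_*}1_{L'}\rangle\le C\sigma Z,\qquad Z:=p_{t_*}(1,1)\le e^{An/b}.
\]
Let $\chi_t=G_t1_L/g_t$. Then $(\partial_t-\Delta/n)\big(g_t\chi_t(1-\chi_t)\big)=\frac2ng_t|\nabla\chi_t|^2$, so that
\[
\frac d{dt}\int\chi_t(1-\chi_t)\,g_t\,g_{t_*-t}=\frac2n\int|\nabla\chi_t|^2g_t\,g_{t_*-t}.
\]
At $t=t_*/2$ the integral on the left equals $\langle1_L,G_{t_*}1_{L'}\rangle$. We can therefore fix $t\in[t_*/4,t_*/2]$ such that, with $t'=t_*-t$ and $\chi=\chi_t$,
\begin{equation}\label{fsmall}
\int f^2g_t\,g_{t'}\le C\sigma Z,\qquad f:=\sqrt{\chi(1-\chi)}+\frac{|\nabla\chi|}{\sqrt n}.
\end{equation}
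The function $f$ is bounded, since $\Omega$ is bounded.

\emph{Step 2: radial profiles.} Let $W(R)=R^nU_t(R)U_{t'}(R)/Z$. By the semigroup property, $n\int_0^\infty W\,dR/R=1$. By \eqref{dlogp},
\[
R\,(\log W)'=\frac n2R^2\big(\Xi_t+\Xi_{t'}\big)+O(1),\qquad\Xi_u(R):=\frac1u\Big(\frac{\sqrt{u^2+R^2}}{R^2}-1\Big).
\]
The function $\Xi_u$ is decreasing and vanishes where $R^4-R^2=u^2$. On $[1/2,2]$ its derivative is comparable to $-1/u$, with absolute constants. Since $b/2\le t\le t'\le9b/4$, the zero $r$ of $\Xi_t+\Xi_{t'}$ satisfies
\[
S:=\frac{r^2-1}2\in\Big[\frac{b^2}{10},3b^2\Big].
\]
Integrating, and using the normalization of $W$, we find that on $[1/2,2]$
\begin{equation}\label{W}
c\,n^{-1/2}e^{-An(R-r)^2/b}\le W(R)\le Cn^{-1/2}e^{-cn(R-r)^2}.
\end{equation}
The same argument applies to $R^nU_S(R)$, with $R^{-2}+\Xi_S$ in place of $\Xi_t+\Xi_{t'}$. This function also vanishes at $R=\sqrt{1+2S}=r$. Hence, on $[1/2,2]$,
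\begin{equation}\label{US}
R^nU_S(R)\ge c\,n^{-1/2}e^{-Cn(R-r)^2}.
\end{equation}

Let $\Gamma_\varrho(|x|)$ be the density of the centered Gaussian with covariance $(\varrho^2/n)\,\mathrm{Id}$. For $1\le\varrho\le3$ we have $R^n\Gamma_\varrho(R)\le Cn^{-1/2}$, and the reverse bound holds if $|R-\varrho|\le n^{-1/2}$. For $0\le s\le S$ define
\[
r_s^2=r^2-2s,\qquad\frac1{\kappa_s}=\frac b{A_1}-3s,\qquad e^{\xi_s}=\Gamma_{r_s}(D)\,e^{-\kappa_sn(D-r_s)^2}.
\]
By \eqref{gnear}, \eqref{gfar} and \eqref{W}, we can choose the absolute constant $A_1\ge3$ so that $e^{\xi_0}\le Cg_tg_{t'}/Z$ on $\RR^n$. As $S\le3b^2$, we have $\kappa_s\le2\kappa_0$ if $b_0$ is small. By \eqref{fsmall} and \eqref{steiner},
\[
\int f^2e^{\xi_0}\le C\sigma,\qquad\int e^{\xi_s}\le C .
\]
Note that $r_S=1$. The weight thus moves from the layer $D\approx r$ back to $\Omega$.

\emph{Step 3: the gain.} We combine the weighted $L^2$ method of Davies \cite{davies} with the logarithmic Sobolev inequality \cite{gross}, in the form
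\[
\frac{2\varrho^2}n\int|\nabla\psi|^2\ge\int\psi^2\Big(\log\frac{\psi^2}{\|\psi\|_2^2}+n-\log\Gamma_\varrho(0)\Big).
\]
For $\eps\ge0$ let $F_s=(G_sf-\eps)_+$, $\psi=F_se^{\xi_s/2}$ and $y(s)=\int\psi^2$. Since $\partial_sF_s\le\Delta F_s/n$,
\[
y'\le-\frac2n\int|\nabla\psi|^2+\int\Big(\partial_s\xi_s+\frac{|\nabla\xi_s|^2}{2n}\Big)\psi^2 .
\]
Using $|\nabla D|\le1$ and $\kappa_s'=3\kappa_s^2$, a direct computation gives
\[
\partial_s\xi_s+\frac{|\nabla\xi_s|^2}{2n}-\frac{\xi_s+n-\log\Gamma_{r_s}(0)}{r_s^2}\le n(D-r_s)^2\Big(\frac{3\kappa_s}{r_s^2}-\kappa_s^2\Big)\le0 .
\]
Combining the last three displays and applying Jensen's inequality, we obtain
\[
y'\le-\frac1{r_s^2}\int\psi^2\log\frac{F_s^2}y\le\frac y{r_s^2}\log\int_{\{F_s>0\}}e^{\xi_s}.
\]
For $\eps=0$ this gives $y\le C\sigma$ on $[0,S]$. For $\eps>0$ the last integral is then at most $C\sigma/\eps^2$ by Chebyshev's inequality, and so $y(S)\le C_\eps\sigma^{1+S/2}$. Consequently, for every $\eps>0$,
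\begin{equation}\label{gain}
\int_{\{G_Sf>2\eps\}}e^{\xi_S}\le C_\eps\,\sigma^{1+S/2}.
\end{equation}

\emph{Step 4: the new cut.} Let $\tilde\chi=G_S\chi$ and $\tilde\phi=4\tilde\chi-2$. Since $|\nabla\tilde\chi|\le\sqrt{n/4\pi S}$, the function $\tilde\phi$ is a cut. By the Gaussian $L^1$ Poincar\'e inequality, $\tilde\chi(1-\tilde\chi)\le CG_Sf$.

Let $\mathcal N=\Omega\cap\{\eps<\tilde\chi<1-\eps\}$. Within a distance $u_0=c_\eps/\sqrt n$ of $\mathcal N$ we have $G_Sf\ge c_\eps$ and $e^{\xi_S}\ge c\,\Gamma_1(1+\dist(\cdot,\mathcal N))$. By the Brunn--Minkowski inequality, $|\mathcal N+B_u|\ge c|\mathcal N|(1+u)^n$. So the integral of $e^{\xi_S}$ over this neighborhood is at least
\[
c\int_0^{u_0}|\mathcal N+B_u|\,|\Gamma_1'(1+u)|\,du\ge c_\eps|\mathcal N| .
\]
Together with \eqref{gain}, this gives
\begin{equation}\label{newneck}
|\Omega\cap\{\eps<\tilde\chi<1-\eps\}|\le C_\eps\,\sigma^{1+S/2}.
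\end{equation}
The case $\eps=1/4$ is the required bound on $\eta(\tilde\phi)$.

\emph{Step 5: both sides are large.} We show that $\int_\Omega\tilde\chi\ge c$. By symmetry the same then holds for $1-\tilde\chi$, and \eqref{newneck} with small $\eps$ gives $m(\tilde\phi)\ge c$.

By \eqref{dlogp}, the function $\varphi=U_{t'}1_{[R_0,r]}$ is nonincreasing on $[R_0,\infty)$. Lemma~\ref{l:comp} and \eqref{W} give
\begin{equation}\label{bal}
\int\chi\,g_t\,\varphi(D)=\int_LG_t[\varphi(D)]\ge cZ .
\end{equation}
We need to know that $g_t$ does not concentrate on small sets. By \eqref{dlogp}, $u\,\partial_u\log p_t(u,v)\ge-3n/4$ whenever $u\le2$ and $u\le v+t/8$, and symmetrically in $v$. Let $R\in[R_0,r]$, so that $|R-1|\le t/10$. Starting from $(R+C/n,1+C/n)$, we lower both radii by equal amounts and then only one of them. This shows that
\[
p_t(u,v)\le C\,(uv/R)^{-3n/4}\,U_t(R)\qquad\text{for }u\le R+C/n,\quad v\le1+C/n .
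\]
By Riesz's rearrangement inequality it follows that
\begin{equation}\label{noconc}
\int_Fg_t\le C\Big(\frac{|F|}{R^n}\Big)^{1/4}R^nU_t(R)\qquad\text{whenever }|F|\le CR^n .
\end{equation}
For $R_k\le r$ put $a_k=R_k^{-n}\int_{\{R_k\le D<R_{k+1}\}}\chi$. By \eqref{steiner}, this layer has volume at most $CR_k^n$, so $a_k\le C$. We apply \eqref{noconc} to the superlevel sets of $\chi$ in each layer and use Jensen's inequality. Then \eqref{bal} gives $\sum_ka_k^{1/4}W(R_k)\ge c$. By \eqref{W} we may restrict the sum to $|R_k-r|\le C/\sqrt n$, and H\"older's inequality gives $\sum a_k\ge c\sqrt n$ over these $k$. Finally, by \eqref{gnear} and \eqref{US},
\[
\int_\Omega\tilde\chi=\int\chi\,g_S\ge c\sum_ka_kR_k^nU_S(R_k)\ge c .\qedhere
\]
\end{proof}

\begin{prop}[No thin necks]\label{p:neck}
Every cut satisfies $\eta(\phi)\ge c\,m(\phi)$.
\end{prop}

\begin{proof}
By Lemma~\ref{l:cut}(i), it suffices to exclude cuts with $m(\phi)\ge\underline m$ and $\eta(\phi)\le\eta_0$, for a small constant $\eta_0$. Given such a cut, Lemma~\ref{l:cut}(ii) and Lemma~\ref{l:improve} produce a cut $\tilde\phi$ with $\eta(\tilde\phi)\le\eta(\phi)/2$ and $m(\tilde\phi)\ge c$. If $\eta_0$ is small, Lemma~\ref{l:cut}(i) then forces $m(\tilde\phi)\ge\underline m$. Iterating, with $n$ and $\Omega$ fixed, we obtain partitions with $|L|,|L'|\ge\underline m$ and $V(L,L')\to0$. This is impossible, because $\Omega$ is bounded.
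\end{proof}

\section{Shape of minimizers}\label{sec:shape}

We now show that most of $\Omega$ lies within distance $O(1/n)$ of a unit ball. The idea of combining a Poincar\'e inequality with the derivative of the Fisher information along the heat flow is taken from Fathi, Indrei and Ledoux \cite{fil}.

\begin{lem}[Confinement]\label{l:conf}
If the barycenter of $\Omega$ is the origin, then $\int_\Omega(n\log|x|)_+\,dx\le C$.
\end{lem}

\begin{proof}
Let $X_t$ be a random vector with density $g_t/m$, and let $1\le t\le4$.

\emph{Poincar\'e inequality.} Let $F$ be a smooth set and $u=G_t1_F$. The Gaussian isoperimetric inequality and Proposition~\ref{p:neck}, applied to the cut $4u-2$, give
\[
\int_{\partial F}g_t\ge c\sqrt n\int_\Omega u(1-u)\ge c\sqrt n\,\min\Big\{\int_Fg_t,\ \int_{\RR^n\setminus F}g_t\Big\}.
\]
By Cheeger's inequality, $\Var f(X_t)\le\frac Cn\EE|\nabla f(X_t)|^2$ for all smooth $f$.

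\emph{Entropy.} Let $\mathcal S(t)$ be the entropy of $X_t$ minus that of the Gaussian density $\Gamma_\varrho$, where $\varrho^2=1+2t$. We claim that $|\mathcal S(t)|\le C$. The function $D^2+\frac{2R_0^2}{n-2}(R_0/D)^{n-2}$ is increasing in $D$, with zero slope at $D=R_0$. By \eqref{lap}, its Laplacian is at most $2n$ on all of $\RR^n$. Hence $\EE D(X_t)^2\le\varrho^2+C/n$. The entropy of $X_t$ is at most $-\EE\log\Gamma_\varrho(D(X_t))+\log\int\Gamma_\varrho(D)$, so $\mathcal S\le C$ by \eqref{steiner}.

For the lower bound, Riesz rearrangement allows us to replace $X_0$ by a vector $X_0^*$ uniformly distributed in the centered ball of volume $m$; see \cite{wm}. We have $\EE|X_0^*|^2=1+O(1/n)$. Also $\EE|X_0^*-X'|^2\le C/n$ if $X'$ has density $\Gamma_1$ and the same direction as $X_0^*$. By convexity, the relative entropy of $X_t^*$ with respect to $\Gamma_\varrho$ is at most $\frac n{4t}\EE|X_0^*-X'|^2\le C$. Thus $\mathcal S\ge-C$.

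\emph{Variance.} Let $i(t)=n^{-2}\EE|\nabla\log g_t(X_t)|^2$ and $Y_t(z)=z+\nabla\log g_t(z)/(n\,i(t))$. Put $u(t)=1/i(t)-1-2t$. The standard formulas for the derivatives of entropy and Fisher information read
\[
\mathcal S'=\frac n{1+2t+u}-\frac n{1+2t},\qquad u'=\frac2n\,\EE|\nabla Y_t(X_t)|^2\ge0 .
\]
Integrating the first over $[1,2]$ and over $[3,4]$ gives $-C/n\le u(2)\le u(3)\le C/n$. So $\EE|\nabla Y_t(X_t)|^2\le C$ for some $t\in[2,3]$. Integration by parts and the Poincar\'e inequality now give
\[
\EE|X_0|^2-1-u(t)=\EE|Y_t(X_t)|^2\le C/n .
\]
Thus $\int_\Omega(|x|^2-1)\le C/n$. Since $\int_{B_1}(1-|x|^2)\le2/n$, also $\int_\Omega(|x|^2-1)_+\le C/n$, and the lemma follows.
\end{proof}

\begin{prop}[Reduction to the limit problem]\label{p:red}
For every $\eps\in(0,1)$ there is $\Lambda=\Lambda(\eps,b,M)$ such that, for large $n$, some $\rho\in\mathcal A_\Lambda$ satisfies
\[
\Big|\int\rho-m\Big|\le\eps,\qquad J(\rho)\le P(\Omega)-nm+\eps,\qquad Q(\rho)\le bV(\Omega)+\eps,\qquad\int\rho\log\rho\le C,
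\]
with $C$ independent of $\eps$.
\end{prop}

\begin{proof}
It suffices to obtain errors $O(\eps)$. By Lemma~\ref{l:conf}, there is $\lambda\in[1,e^{C/\eps}]$ such that the centered ball $B$ of volume $e^\lambda$ satisfies $\lambda|\Omega\setminus B|\le\eps$. Let $\Omega'=\Omega\cap B$. By submodularity of the perimeter and the isoperimetric inequality,
\[
P(\Omega)-P(\Omega')\ge P(\Omega\cup B)-P(B)\ge(n-\lambda-2)|\Omega\setminus B| .
\]
Therefore
\begin{equation}\label{trunc}
P(\Omega')-n|\Omega'|\le P(\Omega)-nm+3\eps\le C .
\end{equation}

Let $I_\omega=\{s>0:s^{1/(n-1)}\omega\in\Omega'\}\subset(0,e^\lambda)$, and let $\rho_0(\omega)$ be the length of $I_\omega$. Then
\begin{align}
n|\Omega'|&=n\int\rho_0\,d\omega+\int\!\!\int_{I_\omega}(1+\log s)\,ds\,d\omega+o(1),\label{vol}\\
P(\Omega')&\ge n\int\operatorname{ess\,sup}I_\omega\,d\omega,\label{per1}\\
P(\Omega')&\ge n\int\sqrt{\rho_0^2+|\nabla\rho_0|^2/(n-1)^2}\,d\omega .\label{per2}
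\end{align}
Here \eqref{per1} follows by slicing along rays. Inequality \eqref{per2} is understood in the $BV$ sense. It follows from the divergence theorem for $0$-homogeneous fields $f\omega+Y$ with $Y$ tangent to $\Sp$ and $f^2+|Y|^2\le1$.

By \eqref{trunc}--\eqref{per1}, the mean length of $I_\omega\triangle(0,\rho_0(\omega))$ is $O(1/n)$. Thus $|\Omega'\triangle\Omega_{\rho_0}|=o(1)$, and Lemma~\ref{l:gauss} gives $Q(\rho_0)\le bV(\Omega)+o(1)$. Moreover, the double integral in \eqref{vol} equals $\int\rho_0\log\rho_0+o(1)$, and it is at most $C$ by Lemma~\ref{l:conf}. With \eqref{per2} we get
\[
\mathcal I(\rho_0):=n\int\Big(\sqrt{\rho_0^2+\frac{|\nabla\rho_0|^2}{(n-1)^2}}-\rho_0\Big)d\omega\le\int\rho_0\log\rho_0+P(\Omega)-nm+4\eps .
\]
In particular, $\int|\nabla\rho_0|\le C_\eps\sqrt n$.

Now put $\rho=\delta+e^{\delta\Delta_\Sp/n}\rho_0$. The gradient bound $\|\nabla e^{s\Delta_\Sp}f\|_\infty\le\|f\|_\infty/\sqrt{2s}$ \cite{bgl} shows that $\rho\in\mathcal A_\Lambda$ and, by duality, that $\|\rho-\rho_0\|_1\le C_\eps\sqrt\delta$. For small $\delta$ the mass, the entropy and $Q$ thus change by at most $\eps$. The functional $\mathcal I$ is convex and rotation invariant, and it does not increase when a positive constant is added. Hence $\mathcal I(\rho)\le\mathcal I(\rho_0)$. Finally, $\mathcal I(\rho)=J(\rho)+\int\rho\log\rho+o(1)$ on $\mathcal A_\Lambda$.
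\end{proof}

\section{The limit problem}\label{sec:limit}

In this section densities are taken with respect to $\gamma$, in any dimension. We call $\rho$ \emph{regular} if $\ell=\log\rho$ is smooth and bounded, with bounded derivatives. We then put
\[
h:=\LL\ell-\tfrac12|\nabla\ell|^2-\ell,\qquad\LL_\rho:=\LL-\nabla\ell\cdot\nabla .
\]
The first variation of $J$ is $h-1$, and $J(\rho)=\int h\rho\,d\gamma$. If $\rho$ is a probability density, then $\EE$, $\PP$ and $\Var$ refer to the measure $\rho\gamma$.

We use the following classical facts \cite{gross,bgl}. The functional $J$ is invariant under translations of the measure $\rho\gamma$. The logarithmic Sobolev inequality states that $J(f)\ge-\|f\|_1\log\|f\|_1$. Along the flow $\partial_t\rho=-\LL\rho$,
\begin{equation}\label{BE}
\frac d{dt}J=-\EE|\nabla^2\ell|^2,\qquad\frac d{dt}\big(e^{2t}\,\EE|\nabla\ell|^2\big)=-2e^{2t}\,\EE|\nabla^2\ell|^2 .
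\end{equation}
Integration by parts gives
\begin{equation}\label{loc}
J(\chi^2\rho)=\EE\big(2|\nabla\chi|^2+h\chi^2-\chi^2\log\chi^2\big).
\end{equation}
So, by the logarithmic Sobolev inequality and Jensen's inequality,
\begin{equation}\label{FK}
\EE\big(2|\nabla\chi|^2+h\chi^2\big)\ge\EE\chi^2\,\log\frac1{\PP(\chi\ne0)}\ge0 .
\end{equation}

Our first lemma bounds $Q$ from below. It rests on the observation that $J$ decreases along the flow in Gross's proof of hypercontractivity.

\begin{lem}[Reverse hypercontractive bound]\label{l:gross}
Let $\rho$ be a probability density with $\log\rho$ bounded and $J(\rho)<\infty$. Then
\[
\sigma(\rho):=\log Q(\rho)+bJ(\rho)\ge0 .
\]
Moreover, there is a regular probability density $\hat\rho$ with
\[
\Var_{\hat\rho}\hat h\le8\sigma(\rho)/b^2,\qquad|J(\hat\rho)-J(\rho)|\le2\sigma(\rho)/b .
\]
If $\rho$ ranges over a uniformly integrable family with $J$ bounded, then the densities $\hat\rho$ are uniformly integrable as well.
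\end{lem}

\begin{proof}
For $0\le t\le\tau/2$ let $p=1+qe^{2t}$, which runs from $1/\theta$ to $2$. Put $f_t=T_t\rho^\theta$ and $\rho_t=f_t^p/\|f_t\|_p^p$. This density is regular for $t>0$, and $J(\rho_t)\to J(\rho)$ as $t\to0$. With $\kappa=2-2/p\in(0,1]$, one computes
\[
\partial_t\rho_t=-\kappa(h-\EE h)\rho_t-(1-\kappa)\LL\rho_t .
\]
By \eqref{BE}, $\frac d{dt}J(\rho_t)\le-\kappa\Var h$. We pass to the variable $u=1+b-2/p\in[0,b]$, for which $du/dt=\kappa(2-\kappa)$. Then
\[
\frac{dJ}{du}\le-\frac12\Var h,\qquad\frac d{du}\log\|f_t\|_p^2=-J,
\]
the second formula being Gross's identity. At the endpoints $\|f_t\|_p^2$ equals $1$ and $Q(\rho)$. Hence
\[
\sigma(\rho)=\int_0^b\big(J(\rho)-J|_u\big)du\ge\frac b2\big(J(\rho)-J|_{u=b/2}\big)\ge\frac b4\int_0^{b/2}\Var h\,du .
\]
We take $\hat\rho=\rho_t$ at a suitable $u\in(0,b/2)$.

For the last statement, split $\rho^\theta$ into a bounded part and a part small in $L^{1/\theta}$. The operator $T_t$ is a contraction on $L^\infty$ and from $L^{1/\theta}$ to $L^p$, while $\|f_t\|_p^2\ge e^{-bJ(\rho)}$.
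\end{proof}

Next we describe almost critical points of $J$. In a fixed dimension such bubble decompositions are known; see Wei and Wu \cite{ww}. Eldan, Lehec and Shenfeld \cite{els} relate small values of $J$ to Gaussian mixtures. Here $J$ is not small and the dimension is unbounded.

\begin{prop}[Quantization]\label{p:quant}
Let $\rho_k$ be regular probability densities, in arbitrary dimensions, with $J(\rho_k)\to\delta<\infty$ and $\Var h_k\to0$. Then $e^\delta$ is an integer. If the $\rho_k$ are uniformly integrable, then $\delta=0$.
\end{prop}

\begin{proof}
We omit the index $k$ and pass to subsequences freely.

\emph{Step 1: we may assume $\nabla^2\ell\ge-\mathrm{Id}$.} We run the flow $\partial_t\ell=-(h-\EE h)$ for unit time. Up to normalization, this is the semilinear equation $\partial_t\psi=-\LL\psi+\psi\log\psi$ for $\psi=\sqrt\rho$, which has a global regular solution by the maximum principle. With $\bar h=h-\EE h$ we have $\frac d{dt}J=-\Var h$, $\|\partial_t\rho\|_1^2\le\Var h$ and, by \eqref{FK},
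\[
\frac d{dt}\Var h=(2+J)\Var h-\EE\big(2|\nabla\bar h|^2+h\bar h^2\big)\le(2+J)\Var h .
\]
So all the hypotheses persist. For a unit vector $e$, the function $w=\partial_e^2\ell$ satisfies $\partial_tw+\LL_\rho w\ge w^2-w$. By the maximum principle, $w\ge-1/t$.

\emph{Step 2: the field $v=\nabla\ell$ satisfies}
\begin{equation}\label{bochner}
\sup_y\ \EE\,\frac{|\nabla v|^2}{(1+|v-y|^2)^{3/2}}\to0 .
\end{equation}
Let $F(z)=z/\sqrt{1+|z|^2}$, so that $(1+|z|^2)^{-3/2}\le DF\le1$. Put $Y=F(v-y)$ and $\mathcal X=\EE\tr(\nabla v\,DF\,\nabla v)$. Write $\operatorname{div}_\rho Y=\operatorname{div}Y+(v-x)\cdot Y$. Since $\nabla h=\LL_\rho v$, integration by parts gives
\[
\mathcal X=\EE\,Y\cdot\nabla h=-\EE\,\bar h\operatorname{div}_\rho Y
\]
and
\[
\EE(\operatorname{div}_\rho Y)^2=\EE\big(Y\cdot(\mathrm{Id}-\nabla v)Y+\tr(\nabla Y\nabla Y)\big)\le2+\mathcal X .
\]
Thus $\mathcal X^2\le(2+\mathcal X)\Var h$, which proves \eqref{bochner}.

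\emph{Step 3: if vector-valued functions $Y$ satisfy $\EE|\nabla Y|^2\to0$, then there are sets of at most $4e^{\delta+1}$ points whose distance from $Y$ tends to zero in probability.}

Let $p_0=e^{-\delta-1}$. By \eqref{FK}, if $0\le\chi\le1$ and $\PP(\chi\ne0)\le p_0$, then $\EE\chi^2\le2\EE|\nabla\chi|^2+o(1)$. Fix $\eps>0$ and a nonzero smooth $1$-periodic function $\vartheta$ with values in $[0,1]$, whose support has length $p_0/8$ in each period. Let $\chi=\vartheta(\xi\cdot Y+u)$, where $\xi$ is a centered Gaussian vector with covariance $\eps^{-2}\mathrm{Id}$ and $u$ is independent and uniform in $[0,1]$. Averaging over $\xi$ and $u$, we get
\begin{equation}\label{rand}
\EE_{\xi,u}\,\EE\big(\chi^2\,1_{\{\PP(\chi\ne0)\le p_0\}}\big)\to0 .
\end{equation}

Call a point $x$ light if $\PP(|Y-Y(x)|\le\eps)\le p_0/4$. Fix such a point and weight the law of $(\xi,u)$ by $\chi^2(x)/\int_0^1\vartheta^2$. Then $\xi$ is still Gaussian, and it is independent of the phase $\xi\cdot Y(x)+u$ modulo $1$. If $|Y(x')-Y(x)|>\eps$, then $\xi\cdot(Y(x')-Y(x))$ modulo $1$ has density at most $2$, so $\chi(x')\ne0$ with probability at most $p_0/4$. The weighted mean of $\PP(\chi\ne0)$ is thus at most $p_0/2$, and $\PP(\chi\ne0)\le p_0$ with weighted probability at least $1/2$.

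By \eqref{rand}, the set of light points therefore has probability $o(1)$. The values of $Y$ at the other points are covered by $4/p_0$ balls of radius $2\eps$. Letting $\eps\to0$ slowly proves the claim.

\emph{Step 4: $v$ concentrates on boundedly many points.} Let $v_s=\nabla\log T_s\rho$. By \eqref{BE}, there is $s\in(0,1]$ with $\int|\nabla v_s|^2\,T_s\rho\,d\gamma\le J(\rho)$. Put $\tilde v=e^sT_sv_s$. Then $\nabla\tilde v=T_s\nabla v_s$, so $\EE|\nabla\tilde v|^2\le J(\rho)$. If $X$ is the Ornstein--Uhlenbeck process started from $\rho\gamma$, then $e^sv_s(X_s)$ is the conditional mean of $v(X_0)$ given $X_s$. By Jensen's inequality and \eqref{BE},
\[
\EE|v-\tilde v|^2\le\EE|v|^2-e^{2s}\int|v_s|^2\,T_s\rho\,d\gamma\le2e^2J(\rho).
\]
By \eqref{bochner}, we can let $R\to\infty$ so slowly that $\sup_y\EE(|\nabla v|^21_{\{|v-y|\le2R\}})\to0$. Step~3 applied to $\tilde v/R$ shows that, with probability $1-o(1)$, $v$ is within distance $R$ of one of boundedly many points $y$. For each of them we apply Step~3 to $\Theta(v-y)$, where $\Theta$ is the identity on $B_R$, vanishes outside $B_{2R}$, and has a bounded Lipschitz constant. This proves the claim.

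\emph{Step 5: conclusion.} After merging and discarding points, we have points $y^1,\dots,y^j$ at mutual distances at least $5\eps$, for some fixed $\eps>0$. The field $v$ is within $o(1)$ of $y^i$ with probability tending to $a_i>0$, and $\sum a_i=1$. Let $\chi_i$ be a fixed Lipschitz function of $|v-y^i|$ with values in $[0,1]$, equal to $1$ on $[0,\eps]$ and to $0$ on $[2\eps,\infty)$. By \eqref{bochner} and \eqref{loc}, $J(\chi_i^2\rho)\to\delta a_i$.

Let $f_i$ be the density of the measure $\chi_i^2\rho\gamma$ translated by $-y^i$. Then
\[
\int\frac{|\nabla f_i|^2}{f_i}\,d\gamma=\EE\big|2\nabla\chi_i+\chi_i(v-y^i)\big|^2\to0 .
\]
By the logarithmic Sobolev and Pinsker inequalities, $J(f_i)\to-a_i\log a_i$ and $\|f_i-a_i\|_1\to0$. Since $J(f_i)=J(\chi_i^2\rho)$, we get $a_i=e^{-\delta}$. Hence $j=e^\delta$.

The mutually singular measures $\chi_i^2\rho\gamma$ are thus asymptotic in total variation to multiples of the Gaussians centered at $y^i$. So $|y^i-y^{i'}|\to\infty$ for $i\ne i'$. If $\rho$ is uniformly integrable, then every $y^i$ stays bounded, and therefore $j=1$.
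\end{proof}

The last lemma of this section provides the profile of the neck that will join two undersized droplets.

\begin{lem}[Dumbbell]\label{l:dumb}
For every $\zeta>0$ there is a smooth function $\varphi>0$ on $\RR$, locally constant outside a compact set and with $\int\varphi\,d\gamma=2$, such that for all sufficiently small $b$
\[
Q(\varphi)>2\qquad\text{and}\qquad J(\varphi)+(1-\zeta b)\,\frac{Q(\varphi)-2}b<0 .
\]
\end{lem}

\begin{proof}
For any such $\varphi$ and $\psi=\sqrt\varphi$ we have $(\LL-\log\psi)\psi=h\psi/2$. Expanding $Q(\varphi)=\int\psi^{1+b}e^{-\tau\LL}\psi^{1+b}d\gamma$ with $\tau=2b+O(b^3)$ gives
\[
Q(\varphi)=2-bJ(\varphi)+\frac{b^2}2\int h^2\varphi\,d\gamma+O(b^3).
\]
So it suffices to arrange that
\begin{equation}\label{need}
\zeta J(\varphi)+\frac12\int h^2\varphi\,d\gamma<0 .
\end{equation}

The functions $\psi_\pm(z)=e^{\pm\lambda z/2-\lambda^2/4}$ have unit norm in $L^2(\gamma)$, satisfy $\LL\psi_\pm=\psi_\pm\log\psi_\pm$, and have the constant product $s=e^{-\lambda^2/2}$. Let $p=(1+e^{-\lambda z})^{-1}$ and
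\[
\varphi=\frac{(\psi_++\psi_-)^2}{1+s}=\frac s{(1+s)\,p(1-p)}.
\]
Then $\int\varphi\,d\gamma=2$ and $h=\log(1+s)-2\mathsf H(p)$, where $\mathsf H(p)=-p\log p-(1-p)\log(1-p)$. We have $\mathsf H(p)\ge\lambda|z|\,p(1-p)$ and $\mathsf H(p)^2\le Ap(1-p)$. For large $\lambda$ it follows that $J(\varphi)\le-\lambda s/A$ and $\int h^2\varphi\,d\gamma\le As$, so \eqref{need} holds. By dominated convergence, it still holds after we smoothly truncate the variable $z$ at a high level and renormalize.
\end{proof}

\section{Proof of the main Theorem}\label{sec:proof}

We measure the energy relative to that of unit balls:
\[
\GG(F):=E(F)-(n+1/b)|F|,\qquad\GG(m):=e(m)-(n+1/b)m .
\]
Thus $\GG(j)\le0$ for every positive integer $j$. Consider minimizers $\Omega_n\subset\RR^n$, along a sequence $n\to\infty$, with $|\Omega_n|\to m\in(0,\infty)$. Along a subsequence,
\[
\frac{P(\Omega_n)}{|\Omega_n|}-n\to\mathsf p,\qquad\frac{bV(\Omega_n)}{|\Omega_n|}\to\mathsf w,\qquad\frac{\GG(\Omega_n)}{|\Omega_n|}\to\mathsf g=\mathsf p+\frac{\mathsf w-1}b .
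\]

\begin{prop}\label{p:lower}
For every such sequence the following holds.
\begin{enumerate}[(i)]
\item $\mathsf w\ge e^{-b\mathsf p}$, and hence $\mathsf g\ge0$.
\item If $\mathsf g=0$, then $m=1$.
\item For all $\eps>0$ and $M$ there is $\zeta_0\in(0,1)$, independent of $b$, such that $m\le M$ and $\mathsf g\le\zeta_0b$ imply that $m$ is within $\eps$ of a positive integer.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Proposition~\ref{p:red} with $\eps\to0$ slowly, and normalize. This gives uniformly integrable probability densities $\rho_n$, for which we may assume $J(\rho_n)\to\delta\ge0$ and $\sigma(\rho_n)\to\sigma\ge0$. We have $J(m\rho_n)=m(J(\rho_n)-\log m)$ and $Q(m\rho_n)=m^{1+b}Q(\rho_n)$. So, with $y=\delta-\log m$ and $z=by-\sigma$,
\[
\mathsf p\ge y,\qquad\mathsf w\ge e^{-z},\qquad b\,\mathsf g\ge\sigma+(z+e^{-z}-1).
\]
This proves (i). If $\mathsf g=0$, then $\sigma=y=0$. Lemma~\ref{l:gross} and Proposition~\ref{p:quant} then give $\delta=0$, which proves (ii).

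If $\mathsf g\le\zeta_0b$, then $\sigma\le\zeta_0b^2$ and $|y|\le A\sqrt{\zeta_0}$. By Lemma~\ref{l:gross}, there is a regular probability density $\hat\rho$ with $\Var\hat h\le9\zeta_0$ and $|J(\hat\rho)-\log m|\le A\sqrt{\zeta_0}$. These bounds do not involve $b$. A sequence of counterexamples to (iii) with $\zeta_0\to0$ would therefore contradict Proposition~\ref{p:quant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose that (i) fails for some $b<b_0$. Then there are minimizers $\Omega_n$, with $n\to\infty$, whose masses tend to an integer $k\ge2$. Comparison with $k$ equal balls gives $\mathsf g\le0$. This contradicts parts (i) and (ii) of Proposition~\ref{p:lower}.

For (ii), let $M=2N+1$ and $\eps=1/(100M)$. Take $\zeta_0$ from Proposition~\ref{p:lower}(iii) and put $\zeta=\eps\zeta_0$. Choose $\varphi$ and $b_N\le b_0$ so that the conclusion of Lemma~\ref{l:dumb} holds for $b<b_N$, and fix such a $b$. It suffices to show that every sequence $n\to\infty$ has a subsequence along which (ii) holds. For $1\le j\le2N$ define
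\[
\HH_j:=\min_{|m-j|\le1/4}\big(\GG(m)+\zeta b(m-j)\big)\le0 .
\]
Let the minimum be attained at $\bar m_j$, and let $\Omega_{j,i}$ be the droplets at mass $\bar m_j$.

\emph{Step 1: the droplets have nearly integer masses and are undersized.} We have $\sum_i\GG(\Omega_{j,i})\le\zeta b/4$. By \eqref{ebounds}, a set $F$ of mass at most $e^{-2/b}$ has $\GG(F)\ge|F|/b$. Together with Proposition~\ref{p:lower}(i), this shows that
\begin{equation}\label{pos}
\GG(\Omega_{j,i})\ge-o(1)|\Omega_{j,i}|\qquad\text{uniformly in }i .
\end{equation}
Call a droplet $\Omega$ good if $\GG(\Omega)\le\zeta_0b|\Omega|$. By \eqref{pos}, the other droplets have total mass at most $\eps$. By Proposition~\ref{p:lower}(iii), for large $n$ each good droplet has mass within $2\eps$ of a positive integer, and so there are at most $M$ of them. Hence these integers add up to $j$, and $|\bar m_j-j|<1/10$.

The minimum defining $\HH_j$ is thus interior. Consequently each droplet $\Omega$ is stationary for $\GG(\cdot)+\zeta b|\cdot|$ under dilations:
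\[
(n-1)P(\Omega)+(1+b)nV(\Omega)=n(n+1/b-\zeta b)|\Omega| .
\]
With the isoperimetric inequality, this gives $|\Omega|\ge c$. So we may assume that the number of droplets is constant and that each has limits $m,\mathsf p,\mathsf w,\mathsf g$ as above. In the limit the last identity reads $\mathsf g+\mathsf w=1-\zeta b$. By Proposition~\ref{p:lower}(i),
\begin{equation}\label{under}
\mathsf w\le1-\zeta b,\qquad\mathsf p\le\frac{1+b}b\big(1-e^{-b\mathsf p}\big).
\end{equation}
The right-hand side of the second inequality is concave in $\mathsf p$, vanishes at $0$, and is less than $3$ at $\mathsf p=3$. Hence $-\log m\le\mathsf p<3$. Since $e^{-3}>\eps$, all droplets are good. If $j_i$ is the integer nearest to $|\Omega_{j,i}|$, we conclude that
\begin{equation}\label{split}
\sum_ij_i=j,\qquad\HH_j\ge\sum_i\HH_{j_i}.
\end{equation}

\emph{Step 2: two copies of a droplet bind.} We claim that there is $c_3>0$, independent of $n$, such that
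\begin{equation}\label{double}
\HH_{2j}\le2\HH_j-c_3\qquad\text{for }1\le j\le N .
\end{equation}
Let $\Omega$ be one of the droplets at mass $\bar m_j$, and let $\rho$ be given by Proposition~\ref{p:red} with a small tolerance $\eps'$. For $e\in\Sp$ put
\[
\rho^e(\omega)=\rho(\omega)\,\varphi(\sqrt n\,\omega\cdot e).
\]
These functions lie in a fixed class $\mathcal A_{\Lambda'}$.

Choose $e$ uniformly at random. The pair $(\sqrt n\,\omega\cdot e,\sqrt n\,\omega'\cdot e)$ is asymptotically Gaussian with unit variances and correlation $\omega\cdot\omega'$, uniformly in $\omega$ and $\omega'$. This correlation tends to $0$ under $d\omega\,d\omega'$, so $\int\rho^e-2\int\rho\to0$ in mean square. It tends to $q$ under $\Pi_n$, so \eqref{Vlim} gives
\[
\EE_e\,Q(\rho^e)=Q(\rho)Q(\varphi)+o(1).
\]
The mixed term in $|\nabla\log\rho^e|^2$ has zero weighted mean by symmetry, so
\[
\EE_e\,J(\rho^e)=2J(\rho)+J(\varphi)\int\rho+o(1).
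\]
By Lemma~\ref{l:gauss}, $\GG(\Omega_{\rho^e})=J(\rho^e)+(Q(\rho^e)-\int\rho^e)/b+o(1)$, which is bounded uniformly in $e$ and $n$. Hence for large $n$ there is $e$ such that $|\Omega_{\rho^e}|=2|\Omega|+O(\eps')$ and
\[
\GG(\Omega_{\rho^e})\le2\GG(\Omega)+m\Big(J(\varphi)+\mathsf w\,\frac{Q(\varphi)-2}b\Big)+O(\eps').
\]
By \eqref{under} and Lemma~\ref{l:dumb}, the expression in parentheses is negative. We now test $\HH_{2j}$ with $\Omega_{\rho^e}$ and two copies of each of the other droplets, all placed far apart. For small $\eps'$ their total mass is within $1/4$ of $2j$, and \eqref{double} follows.

\emph{Step 3: conclusion.} Fix $k\le N$, and let $j$ be the smallest index at which $\HH_j/j$ attains its minimum over $\{1,\dots,2k\}$. By \eqref{double}, $j>k$. If there were two or more droplets at mass $\bar m_j$, then every $j_i$ would be less than $j$, and \eqref{split} would give
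\[
\HH_j\ge\sum_i\HH_{j_i}>\sum_ij_i\,\frac{\HH_j}j=\HH_j .
\]
So there is a single droplet, and it is a minimizer with mass $\bar m_j$. Finally, $\HH_j/j\le\HH_2/2\le-c_3/2$, whereas $\GG(\bar m_j)\ge-o(1)$ by \eqref{pos}. Therefore $\bar m_j<j$ for large $n$, and $k<\bar m_j<2k$. This proves (ii).
\end{proof}

\end{document}
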